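\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}

\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\sg}{\boldsymbol{\sigma}}
\newcommand{\eR}{\mathbf{e}_R}
\newcommand{\ew}{\mathbf{e}_\omega}
\newcommand{\ex}{\mathbf{e}_x}
\newcommand{\ev}{\mathbf{e}_v}
\newcommand{\sx}{\mathbf{s}_x}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Short Stability Proof for Geometric Surface-Based Tracking Control of a Quadrotor UAV}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the main stability result of Ramp and Papadopoulos for their surface-based quadrotor controller on SE(3). The result states that the tracking errors are exponentially stable, with a region of attraction that does not restrict the initial position or velocity error. The setting is theirs: an exact model, unconstrained inputs, a bounded desired acceleration, and a commanded attitude that stays well defined. The matrix inequalities of the original argument are replaced by one scalar differential inequality for a weighted sum of four norms. The original gain conditions are not needed. Any positive gains are allowed when the attitude error bound is at most $90^\circ$, and larger bounds below $180^\circ$ are allowed under one explicit inequality on the attitude gains.
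\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{quadrotor} produces thrust along a single body axis. To follow a position command it must turn that axis toward a commanded force, and until the turn is complete the force it delivers is wrong. With linear position feedback, this force error grows with the position and velocity errors themselves. Bounding it is the main task of a stability proof.

Lee, Leok and McClamroch \cite{Lee,LeeLong} designed a tracking controller on SE(3) and analyzed it with coupled quadratic estimates. Their region of exponential stability bounds the initial translational error.

Ramp and Papadopoulos \cite{RP,RPc} introduced surface-based controllers and obtained a region with no such bound. This result, \cite[Prop.~4]{RP}, is the subject of the present paper. Its proof also uses coupled quadratic estimates. It needs an attitude error bound determined by the position gains, and attitude gains large enough to dominate the coupling.

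Cascade theory offers another route. Under suitable growth conditions, a stable system tolerates a coupling term driven by an integrable signal \cite{JSK,PL}. Cascade arguments have been applied to other rotorcraft controllers to obtain asymptotic stability \cite{KFL,RM,ILZ}, and an almost global version is given in \cite{WKK}.

The closest argument to the one below is due to Lopez \cite{Lopez}. For a related controller with a quaternion attitude loop, he bounds the coupling by the chordal attitude distance and derives a scalar differential inequality for the norm of the position sliding variable. In the proof of his Theorem~2, however, the velocity error remains in the forcing term and is assumed bounded. For the result of \cite{RP}, that bound has to be proved.

This paper keeps the controller and the setting of \cite{RP}, including the bounded desired acceleration and the well-defined commanded attitude. Its contributions are the following.

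(1) A short proof of \cite[Prop.~4]{RP} is given. Add the norm of the velocity error to twice the norm of the normalized position surface. The dissipation of this sum is the same quantity that bounds the feedback force. The estimate therefore closes in one line, with no prior bound on the velocity error and no appeal to a cascade theorem.

(2) The proof allows all positive gains for attitude error bounds up to $90^\circ$. If the attitude gains satisfy $\eta k_\omega^2\geq k_R$, it also covers the almost global results \cite[Props.~3 and 5]{RP} with no further argument.

(3) As a supplement, that last inequality is shown to be necessary for convergence from the whole region stated in those two propositions. Without it, convergence still holds for almost all initial attitude and angular velocity errors.

Several ingredients are borrowed. The energy that confines the attitude error and the splitting of the thrust come from \cite{LeeLong,RP}. Treating the attitude error as an integrable loss of decay rate is the cascade idea of \cite{JSK,PL,Lopez}. Weighted sums of norms are a classical tool for interconnected systems \cite{Siljak}.

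\section{Quadrotor Kinetics Model}

With the variables of Table~\ref{tab}, the vehicle obeys
\begin{equation}\label{model}
\begin{aligned}
\dot{\vc x}&=\vc v, & m\dot{\vc v}&=-mg\vc E_3+f\vc R\vc e_3,\\
\dot{\vc R}&=\vc R S(\om), & \vc J\dot{\om}&=\vc u-\om\times\vc J\om,
\end{aligned}
\end{equation}
where $S(\vc y)$ is the matrix of the cross product with $\vc y$. As in the stability statements of \cite{RP}, the parameters are known exactly, the commands are smooth, and $f$ and $\vc u$ are unconstrained.

\begin{table}[h]
\caption{Notation}\label{tab}
\centering
\begin{tabular}{|l|l|}
\hline
$\vc E_i$, $\vc e_i$ & Inertial and body basis vectors\\ \hline
$\vc x,\vc v\in\mathbb R^3$ & Position and velocity in the inertial frame\\ \hline
$\vc R\in\mathrm{SO}(3)$, $\om\in\mathbb R^3$ & Attitude and body angular velocity\\ \hline
$f\in\mathbb R$, $\vc u\in\mathbb R^3$ & Total thrust and body torque\\ \hline
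$m$, $\vc J$, $g$ & Mass, inertia matrix, gravity constant\\ \hline
$k_R,k_\omega,\eta>0$ & Attitude gains\\ \hline
$k_x,k_v,a>0$ & Position gains\\ \hline
\end{tabular}
\end{table}

\section{Quadrotor Tracking Controls}

The two flight modes of \cite{RP} are treated in turn. Propositions 3--5 carry the numbers of their counterparts there.

One elementary fact is used repeatedly. If $\dot{\vc y}=-\kappa\vc y+\vc h$ with $\kappa$ a constant and $\vc h$ continuous, then $\nm{\vc y}$ is locally Lipschitz and
\begin{equation}\label{norm}
\tfrac{d}{dt}\nm{\vc y}\leq-\kappa\nm{\vc y}+\nm{\vc h}
\end{equation}
for almost every $t$. Where $\vc y\neq\vc 0$, this is the Cauchy--Schwarz inequality. Where $\vc y=\vc 0$, the norm is at a minimum, so its derivative is zero if it exists. All differential inequalities below are meant almost everywhere. They concern locally Lipschitz functions and can therefore be integrated.

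\subsection{Attitude Controlled Mode}

\subsubsection{Attitude tracking errors}
For a command with $\dot{\vc R}_d=\vc R_dS(\om_d)$, put $\vc Q=\vc R_d^T\vc R$ and
\begin{equation}\label{errors}
\begin{aligned}
\Psi&=\tfrac12\tr[\vc I-\vc Q], & S(\eR)&=\tfrac12(\vc Q-\vc Q^T),\\
\rho&=\sqrt{2\Psi}, & \ew&=\om-\vc Q^T\om_d.
\end{aligned}
\end{equation}
The errors $\Psi,\eR,\ew$ are those of \cite{RP}, and $\rho=\nm{\vc Q-\vc I}_F/\sqrt2$ is the chordal distance. The standard kinematic facts about them are proved as Propositions 1 and 2 in Appendix~\ref{appA}.

\subsubsection{Attitude tracking controller}
With the surface $\vc s_R=k_R\eR+k_\omega\ew$, the torque of \cite{RP} is
\begin{equation}\label{torque}
\vc u=\om\times\vc J\om-\vc J\Big(\frac{k_R}{k_\omega}\dot{\vc e}_R+\vc a_d+\eta\vc s_R\Big),
\end{equation}
where $\vc a_d=S(\om)\vc Q^T\om_d-\vc Q^T\dot{\om}_d$. Write
\[
b=\eta k_\omega,\qquad c=k_R/k_\omega,\qquad \sg=\vc s_R/k_\omega .
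\]
Since $\dot{\vc e}_\omega=\dot{\om}+\vc a_d$ by \eqref{kin}, the closed loop satisfies
\begin{equation}\label{sigma}
\ew=\sg-c\,\eR,\qquad \dot{\sg}=-b\sg .
\end{equation}
Call an attitude error bound $\psi$ \emph{admissible} if
\begin{equation}\label{adm}
0<\psi<2,\qquad \psi\leq1+\frac bc=1+\frac{\eta k_\omega^2}{k_R}.
\end{equation}
Every $\psi\in(0,1]$ is admissible, whatever the gains. The values $\Psi=1$ and $\Psi=2$ correspond to errors of $90^\circ$ and $180^\circ$.

\textbf{Proposition 3.}
Let $\psi$ be admissible, and suppose that
\begin{equation}\label{region}
\nm{\ew(0)}^2<2\eta k_R\big(\psi-\Psi(0)\big).
\end{equation}
Then, under \eqref{torque}, $\Psi(t)<\psi$ for all $t\geq0$, and $r=\rho+2\nm{\sg}/b$ satisfies
\begin{equation}\label{rdot}
\dot r\leq-\tau r,\qquad \tau=\min\{c(1-\psi/2),\,b/2\}.
\end{equation}

\textbf{Proof of Proposition 3.}
\begin{enumerate}[(a)]
\item Confinement of $\Psi$: Let $H=\frac12\nm{\ew}^2+bc\Psi$. As $bc=\eta k_R$, condition \eqref{region} reads $H(0)<bc\psi$. By \eqref{sigma} and \eqref{rates},
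\[
\dot H=-b\nm{\ew}^2-c\,\ew^T\dot{\vc e}_R\leq-(b+c-c\Psi)\nm{\ew}^2 .
\]
By \eqref{adm}, $H$ does not increase while $\Psi\leq\psi$. A first time with $\Psi=\psi$ would give $bc\psi\leq H\leq H(0)<bc\psi$, so there is none.

\item Exponential decay: By \eqref{rates}, \eqref{sigma} and \eqref{static},
\[
\dot\Psi=\eR^T\sg-c\nm{\eR}^2\leq\rho\nm{\sg}-c(1-\psi/2)\rho^2 .
\]
Since $\Psi=\rho^2/2$, this gives $\dot\rho\leq\nm{\sg}-c(1-\psi/2)\rho$, the zeros of $\rho$ being handled as in \eqref{norm}. The term $2\nm{\sg}/b$ has derivative $-2\nm{\sg}$. Hence $\dot r\leq-c(1-\psi/2)\rho-\nm{\sg}\leq-\tau r$. $\blacksquare$
\end{enumerate}

In particular $\Psi(t)\leq\frac12r(0)^2e^{-2\tau t}$. Moreover, \eqref{static} gives
\begin{equation}\label{equiv}
\sqrt{1-\psi/2}\;\rho\leq\nm{\eR}\leq\rho
\end{equation}
along the motion. Thus $r$ is comparable to $\nm{\eR}+\nm{\ew}$, and the attitude errors are exponentially stable.

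\subsection{Position Controlled Mode}

\subsubsection{Position tracking errors}
For a command $\vc x_d(t)$, let
\[
\ex=\vc x-\vc x_d,\quad \ev=\vc v-\dot{\vc x}_d,\quad \sx=k_x\ex+k_v\ev .
\]
The commanded force is
\begin{equation}\label{U}
\vc U=mg\vc E_3+m\ddot{\vc x}_d-m\frac{k_x}{k_v}\ev-a\sx .
\end{equation}
Given a unit heading command $\vc e_{1_d}(t)$, let $\vc R_x$ be the rotation whose third column is $\vc U/\nm{\vc U}$ and whose first column is the normalized projection of $\vc e_{1_d}$ onto the plane orthogonal to $\vc U$. This requires
\begin{equation}\label{defined}
\vc U\times\vc e_{1_d}\neq\vc 0 .
\end{equation}
As in \cite{RP}, only motions that never reach a point where \eqref{defined} fails are considered, since the controller is undefined there.

\subsubsection{Position tracking controller}
The controller of \cite{RP} is
\begin{equation}\label{controller}
f=\vc U^T\vc R\vc e_3,\qquad \vc u\text{ from \eqref{torque} with }\vc R_d=\vc R_x .
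\end{equation}
The attitude errors are now taken relative to $\vc R_x$, and $\vc z=(\ex,\ev,\eR,\ew)$. The main result follows.

\textbf{Proposition 4.}
Let the six gains be positive, let $\psi$ be admissible, and suppose that for some $B>0$,
\begin{equation}\label{B}
\nm{mg\vc E_3+m\ddot{\vc x}_d(t)}\leq B,\qquad t\geq0 .
\end{equation}
Then every motion of \eqref{model}, \eqref{controller} that starts in \eqref{region} and respects \eqref{defined} satisfies
\begin{equation}\label{main}
\nm{\vc z(t)}\leq Ce^{-\lambda t}\nm{\vc z(0)},\quad
\lambda=\min\Big\{\frac{k_x}{k_v},\frac{ak_v}{2m},\frac\tau2\Big\},
\end{equation}
for all $t\geq0$. The constant $C$ depends only on the gains, $m$, $B$ and $\psi$. No bound on $\ex(0)$ or $\ev(0)$ is required.

\textbf{Proof.} The proof is given in Appendix~\ref{appB}.

Proposition 4 of \cite{RP} asserts exponential stability with the region of attraction \eqref{region}, for a bound $\psi=\psi_p<1$ and under two further hypotheses. The first fixes $\sqrt{\psi_p(2-\psi_p)}$ as an algebraic function $\theta_{max}$ of $a,k_x,k_v,m$. The second is a lower bound on $\eta\min\{k_R^2,k_\omega^2\}$. Every $\psi_p\in(0,1)$ is admissible, so that result follows in full and neither hypothesis is used. The two alternative regions of \cite{RP}, which bound the initial position or velocity error, are subsets of \eqref{region} with $\psi<1$ and are covered too.

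The almost global statements of \cite{RP} concern the larger set
\begin{equation}\label{big}
\nm{\ew(0)}^2<2\eta k_R\big(2-\Psi(0)\big).
\end{equation}
Say that a motion \emph{converges exponentially} if $\Psi(t)+\nm{\vc z(t)}\leq C'e^{-\lambda't}$ for some $C',\lambda'>0$, which may depend on the motion.

\textbf{Proposition 5.}
Let the gains be positive, assume \eqref{B}, and consider motions of \eqref{model}, \eqref{controller} that respect \eqref{defined}.
\begin{enumerate}[(i)]
\item If $\eta k_\omega^2\geq k_R$, every motion starting in \eqref{big} converges exponentially.
\item If $\eta k_\omega^2<k_R$, then for a hover command some motion starting in \eqref{big} has $\Psi\to2$ and $\nm{\ex}\to\infty$.
\item In both cases, a motion converges exponentially unless $(\vc Q(0),\ew(0))$ lies in a subset of $\mathrm{SO}(3)\times\mathbb R^3$ that has measure zero and depends only on the attitude gains.
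\end{enumerate}

\textbf{Proof of Proposition 5.}
A point of \eqref{big} satisfies \eqref{region} for some $\psi<2$, and this $\psi$ is admissible when $b\geq c$. Propositions 3 and 4 then give (i). Parts (ii) and (iii), which the main result does not use, are proved in Appendix~\ref{appC}. $\blacksquare$

The condition $\eta>k_R/k_\omega^2$ is imposed in \cite[Prop.~3]{RPc}, but it is absent from \cite[Props.~3 and 5]{RP}. Part (ii) shows that those two statements, read as claims about every point of \eqref{big}, need its non-strict form. This issue does not affect \cite[Prop.~4]{RP}.

\section{Comparison}

The proof in \cite{RP} and the proof given here both confine $\Psi$ with the energy $H$. From there, \cite{RP} builds two more Lyapunov functions and estimates them and their derivatives with eight $2\times2$ matrices. The coupling produces cubic terms such as $\nm{\ex}\nm{\ev}\nm{\eR}$, which must be dominated at every instant. The positivity of one matrix yields $\theta_{max}$, and that of another yields the gain condition. Separate arguments then treat the alternative regions and large attitude errors.

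Here those steps are replaced by the scalar inequalities \eqref{rdot} and \eqref{Ndot} and their weighted sum \eqref{Zdot}. The state-dependent part of the coupling lowers the decay rate by a multiple of $r(t)$. Since $r$ is integrable, this costs only a constant factor. The resulting constant $C$ has not been optimized and can be large when the attitude loop is slow.

For the parameters simulated in \cite{RP}, $b\approx121.4$ and $c=37.5$, so every $\psi\in(0,2)$ is admissible. With $\psi=1$, the rate in \eqref{main} is $\lambda=9.375\ \mathrm{s}^{-1}$.

\section{Conclusion}

The exponential stability theorem of \cite{RP} was derived from an energy bound and one scalar differential inequality, without its gain conditions. The same argument gives the almost global result when $\eta k_\omega^2\geq k_R$, and this threshold is sharp for the stated region. As in the original theorem, the inputs are unconstrained, the desired acceleration is bounded, and the commanded attitude is assumed to stay defined.

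\appendices

\section{Kinematic Identities}\label{appA}

The following facts are standard; compare \cite{LeeLong}.

\textbf{Proposition 1.} The errors \eqref{errors} satisfy $0\leq\rho\leq2$ and
\begin{equation}\label{static}
\nm{\eR}^2=(1-\Psi/2)\rho^2\leq1,\qquad \nm{\vc Q\vc e_3-\vc e_3}\leq\rho .
\end{equation}

\textbf{Proof of Proposition 1.}
Let $\vc Q$ be the rotation by $\phi\in[0,\pi]$ about the unit vector $\vc n$. Rodrigues' formula gives $\Psi=1-\cos\phi$ and $\eR=\sin\phi\,\vc n$, hence the first relation. Also $\rho=2\sin(\phi/2)$, and the rotation moves $\vc e_3$ through the angle $\phi$ on a circle of radius at most one. $\blacksquare$

\textbf{Proposition 2.} Along any motion,
\begin{gather}
\dot{\vc Q}=\vc QS(\ew),\qquad \dot{\vc e}_\omega=\dot{\om}+\vc a_d,\label{kin}\\
\dot\Psi=\eR^T\ew,\qquad \ew^T\dot{\vc e}_R\geq(1-\Psi)\nm{\ew}^2 .\label{rates}
\end{gather}

\textbf{Proof of Proposition 2.}
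The product rule and $S(\om_d)\vc Q=\vc QS(\vc Q^T\om_d)$ give \eqref{kin}. For every fixed $\vc y$, the definition of $\eR$ gives $\vc y^T\eR=-\frac12\tr[\vc QS(\vc y)]$, and the formula for $\dot\Psi$ follows. Differentiate this identity, set $\vc y=\ew$, and use $S(\vc y)^2=\vc y\vc y^T-\nm{\vc y}^2\vc I$ to get
\[
\ew^T\dot{\vc e}_R=\tfrac12\big(\tr[\vc Q]\nm{\ew}^2-\ew^T\vc Q\ew\big).
\]
Finally, $\tr[\vc Q]=3-2\Psi$ and $\ew^T\vc Q\ew\leq\nm{\ew}^2$. $\blacksquare$

\section{Exponential Stability}\label{appB}

\textbf{Proof of Proposition 4.}
Along the motion $\vc R_x(t)$ is a smooth attitude command, so Proposition 3 applies.
\begin{enumerate}[(a)]
\item Force error: Let $\vc X=f\vc R\vc e_3-\vc U$. By \eqref{model} and \eqref{U},
\begin{equation}\label{transl}
\begin{aligned}
m\dot{\vc e}_v&=-m\frac{k_x}{k_v}\ev-a\sx+\vc X,\\
\frac{m}{k_v}\dot{\vc s}_x&=-a\sx+\vc X .
\end{aligned}
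\end{equation}
Among all multiples of $\vc R\vc e_3$, the vector $f\vc R\vc e_3$ is the nearest to $\vc U=\nm{\vc U}\vc R_x\vc e_3$. Comparing it with $\nm{\vc U}\vc R\vc e_3$ and using \eqref{static},
\[
\nm{\vc X}\leq\nm{\vc U}\,\nm{\vc Q\vc e_3-\vc e_3}\leq\nm{\vc U}\rho .
\]

\item Translational errors: Define
\[
N=m\nm{\ev}+\frac{2m}{k_v}\nm{\sx},\quad
w=m\frac{k_x}{k_v}\nm{\ev}+a\nm{\sx}.
\]
Then $\nm{\vc U}\leq B+w$. Also $\alpha N\leq w\leq\beta N$, where $\alpha$ and $\beta$ are the smaller and the larger of $k_x/k_v$ and $ak_v/(2m)$. Apply \eqref{norm} to both equations in \eqref{transl}, and add the first inequality to twice the second:
\begin{equation}\label{Ndot}
\dot N\leq-w+3\nm{\vc X}\leq-\alpha N+3(B+\beta N)\rho .
\end{equation}

\item Complete system: Let $Z=N+6Br/\tau$. From \eqref{Ndot}, \eqref{rdot}, $\rho\leq r$ and $\lambda=\min\{\alpha,\tau/2\}$,
\begin{equation}\label{Zdot}
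\dot Z\leq-\alpha N-3Br+3\beta rN\leq(-\lambda+3\beta r)Z .
\end{equation}
By \eqref{rdot}, $\int_0^tr\leq r(0)/\tau$. Integrating \eqref{Zdot} therefore gives
\[
Z(t)\leq e^{3\beta r(0)/\tau}e^{-\lambda t}Z(0).
\]

\item Uniformity of the constant: On \eqref{region} we have $\nm{\ew(0)}\leq2\sqrt{bc}$, so $r(0)\leq2+2(2\sqrt{bc}+c)/b$. The map $\vc z\mapsto(\ev,\sx,\eR,\sg)$ is linear and invertible. Together with \eqref{equiv}, this places $Z$ between two positive multiples of $\nm{\vc z}$, with factors depending only on the gains, $m$, $B$ and $\psi$. This proves \eqref{main}. $\blacksquare$
\end{enumerate}

The estimates hold on any interval of existence, so they also exclude finite escape. Indeed, where \eqref{defined} holds, the angular velocity of $\vc R_x$ is a smooth function of $(t,\vc x,\vc v,\vc R)$, and bounded errors keep the state bounded on finite intervals.

\section{Large Attitude Errors}\label{appC}

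By \eqref{sigma} and \eqref{kin}, in either flight mode the attitude errors obey the autonomous system
\begin{equation}\label{auto}
\dot{\vc Q}=\vc QS(\sg-c\,\eR),\qquad\dot{\sg}=-b\sg .
\end{equation}

\textbf{Proof of Proposition 5(ii).} Here $b<c$.
\begin{enumerate}[(a)]
\item Attitude: Fix $\vc n=(\vc e_1+\vc e_3)/\sqrt2$. The pair $\vc Q=\exp(\phi S(\vc n))$, $\sg=s\vc n$ solves \eqref{auto} if
\[
\dot\phi=s-c\sin\phi,\qquad\dot s=-bs .
\]
This planar system has a saddle at $(\pi,0)$ with eigenvalues $c$ and $-b$, and stable eigenvector $(1,-b-c)$. Along a branch of its stable manifold, $\phi\to\pi$ exponentially and $\dot\phi/(\pi-\phi)\to b$. Thus $\Psi\to2$, while
\[
\frac{\nm{\ew}^2}{2\eta k_R(2-\Psi)}=\frac{\dot\phi^2}{2bc(1+\cos\phi)}\longrightarrow\frac bc<1 .
\]
Every point far enough along the branch satisfies \eqref{big}.

\item Position: Start from such a point, with $\vc x_d\equiv\vc 0$, $\vc e_{1_d}\equiv\vc E_1$ and $\ex(0)=\ev(0)=\vc 0$. The choice of $\vc n$ gives
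\[
f=\nm{\vc U}\,\vc e_3^T\vc Q\vc e_3=\tfrac12\nm{\vc U}(1+\cos\phi).
\]
While $f\leq mg/2$, we have $\vc E_3^T\dot{\vc v}\leq-g/2$ and $\nm{\dot{\vc v}}\leq3g/2$. The first bound gives $\vc E_3^T\vc U\geq mg$, so \eqref{defined} holds. The second gives $\nm{\vc U}\leq K(1+t^2)$, with $K$ independent of the starting point. Start so far along the branch that $K(1+t^2)(1+\cos\phi(t))<mg$ for all $t\geq0$. Then $f$ starts below $mg/2$ and never reaches it, so the vehicle falls without bound. $\blacksquare$
\end{enumerate}

\textbf{Proof of Proposition 5(iii).}
The argument uses the classical linearization of a Riccati equation. Closed-form solutions of related attitude equations appear in \cite{BT,MHWH}.
\begin{enumerate}[(a)]
\item Linear equation: Let $(q_0,\vc q)$ be a continuous unit quaternion for $\vc Q$. Then $\eR=2q_0\vc q$, $\rho=2\nm{\vc q}$, $2\dot q_0=-\vc q^T\ew$ and $2\dot{\vc q}=q_0\ew+\vc q\times\ew$. Substituting $\ew=\sg-2cq_0\vc q$ shows that $(p_0,\vc p)=\exp(-c\int_0^t\nm{\vc q}^2)\,(q_0,\vc q)$ solves
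\[
2\dot p_0=-\sg^T\vc p,\qquad 2\dot{\vc p}=p_0\sg+\vc p\times\sg-2c\,\vc p .
\]
For fixed $\sg(0)$ this system is linear, and the norm of each solution is nonincreasing. Since $\sg$ decays exponentially, $\vc p\to\vc 0$ by \eqref{norm}, and $p_0$ has a limit $\ell$ that is linear in $(p_0(0),\vc p(0))$.

\item Exceptional set: The solution through $(1,\vc 0)$ at time $T$ has $\ell\geq1-\nm{\sg(T)}/(2b)$, which is positive for large $T$. So $\ell$ is a nonzero linear form, and it vanishes only on a great two-sphere of unit quaternions. As a pointwise limit of continuous functions, $\ell$ is measurable in all the initial data. By Fubini's theorem, the pairs $(\vc Q(0),\sg(0))$ with $\ell=0$ form a null set. For fixed $\vc Q$, the vectors $\ew$ and $\sg$ differ by a translation, so the corresponding pairs $(\vc Q(0),\ew(0))$ also form a null set.

\item Convergence: If $\ell\neq0$, then $\nm{\vc q}\leq\nm{\vc p}/|p_0|\to0$. Hence $\Psi$ and $\ew$ tend to zero, and \eqref{region} holds with $\psi=1$ at some time $t^*$. The derivation of \eqref{Ndot} did not use \eqref{region}, and $\rho\leq2$, so $N$ stays bounded up to $t^*$. Propositions 3 and 4 apply from $t^*$ onward. $\blacksquare$
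\end{enumerate}

\end{document}
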